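# Passive and Active Testing of Linear Functions Under Non-uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the uniform distribution, linearity of a function from $\mathbb{Z}_2^n$ to $\mathbb{Z}_2$ can be tested passively with $O(n+1/\varepsilon)$ labels and actively with $O(n/(\varepsilon\log n))$ labels. Mehrabian conjectured that both bounds hold under every distribution. We disprove both parts of the conjecture and determine how far the bounds do extend. Let $1\le\Delta\le n$ and $2^{-n}\le\varepsilon\le1/8$. Over the distributions of entropy at least $n-\Delta$, the worst-case query complexity is $\Theta(n+\Delta/\varepsilon)$ for passive testing, and $\Theta(\Delta+n/\log s+1/\varepsilon)$ for active testing with $s\ge\max\{n^4,8n/\varepsilon\}$ unlabelled points. If the bias is also at most $\lambda$, the term $\Delta$ in the active bound becomes $\Delta/\log(2/\lambda)$. We also find the leading constant over arbitrary distributions: for such $s$ and $1/n\ll\varepsilon\ll1$, active testing with one-sided error $1/3$ has query complexity $(3/4+o(1))n$.

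**Keywords:** active property testing, linear functions, distribution-free testing, entropy

## 1 Introduction

A tester that is run before a learner has to work with the kind of data that the learner will see. Two models take this into account. A *passive* tester is given labelled random points. An *active* tester, as defined by Balcan, Blais, Blum, and Yang [3], is given many unlabelled random points and pays only for the labels it requests.

Mehrabian [17] studied linear functions from $\mathbb{Z}_2^n$ to $\mathbb{Z}_2$ in both models, under the uniform distribution. He proved upper bounds of $O(n+1/\varepsilon)$ for passive testing and $O(n/(\varepsilon\log n))$ for active testing, and conjectured that they hold under every distribution. The active bound is plausible for a combinatorial reason: *any* $n^2$ vectors in $\mathbb{Z}_2^n$ contain a linear dependency of size $O(n/\log n)$, and each dependency gives an equation to check.

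We show that the conjecture fails in both models, and we give tight bounds on the cost of leaving the uniform distribution. Let $\mathcal{D}(\Delta,\lambda)$ be the class of distributions over $\mathbb{Z}_2^n$ with Shannon entropy at least $n-\Delta$ and bias at most $\lambda$. The class $\mathcal{D}(\Delta):=\mathcal{D}(\Delta,1)$ has no bias restriction, and $\mathcal{D}(n)$ contains all distributions. Throughout, $n$ is sufficiently large, $s$ is the number of unlabelled points given to an active tester, and

$$1\le\Delta\le n,\qquad 0<\lambda\le1,\qquad 2^{-n}\le\varepsilon\le 1/8,\qquad s\ge\max\{n^4,\,8n/\varepsilon\}. \tag{1}$$

We prove three theorems. The implicit constants in the first two are absolute.

**Theorem 1.** *Under (1), passive testing of linear functions over $\mathcal{D}(\Delta)$ has query complexity $\Theta(n+\Delta/\varepsilon)$.*

**Theorem 2.** *Under (1), active testing of linear functions over $\mathcal{D}(\Delta,\lambda)$ has query complexity*

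$$\Theta\left(\frac{\Delta}{\log(2/\lambda)}+\frac{n}{\log s}+\frac1\varepsilon\right).$$

Thus the passive bound of [17] extends to $\mathcal{D}(\Delta)$ exactly when $\Delta=O(1+\varepsilon n)$. For constant $\varepsilon$ and polynomial $s$, the active bound extends to $\mathcal{D}(\Delta)$ exactly when $\Delta=O(n/\log n)$, and to all distributions of bias at most $\lambda$ exactly when $\lambda\le n^{-\Omega(1)}$.

When the missing entropy is the dominant term and $\varepsilon$ is small, we determine its price per bit.

**Theorem 3.** *Fix an integer $r\ge1$ and a number $\delta$ with $2^{-r}<\delta<2^{1-r}$. Assume (1), $\varepsilon=o(1)$, and $\Delta=\omega(n/\log s+1/\varepsilon+\log^7n)$. Then active testing of linear functions over $\mathcal{D}(\Delta)$ with one-sided error $\delta$ has query complexity*

$$\left(1-2^{-r}+o(1)\right)\Delta .$$

*The same holds for two-sided error $\delta/(1+\delta)$.*

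For one-sided error $1/3$ the constant is $3/4$. Two-sided error exactly $1/3$ corresponds to the excluded value $\delta=1/2$. There, Theorem 3 only places the complexity between $(1/2-o(1))\Delta$ and $(3/4+o(1))\Delta$.

Each of our lower bounds holds for a single distribution, known to the tester. The active lower bounds allow adaptive queries, and those involving $\Delta$ hold for every sample size. Our testers are non-adaptive and do not know the distribution.

Section 2 fixes the models, and Section 3 describes earlier work and the results we borrow. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6, respectively. Section 7 lists the questions that remain.

## 2 The Models

Logarithms are in base 2, and $H_2$ is the binary entropy function. Let $\mathcal{L}_n$ be the set of linear functions from $\mathbb{Z}_2^n$ to $\mathbb{Z}_2$. For a distribution $D$ over $\mathbb{Z}_2^n$, put

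$$\mathrm{dist}_D(f,\mathcal{L}_n):=\min_{g\in\mathcal{L}_n}\mathbb{P}_{X\sim D}[f(X)\ne g(X)],\qquad \widehat D(\alpha):=\mathbf{E}_{X\sim D}\,(-1)^{\langle\alpha,X\rangle}.$$

We call $f$ *$\varepsilon$-far* if $\mathrm{dist}_D(f,\mathcal{L}_n)>\varepsilon$. The *bias* of $D$ is $\max_{\alpha\neq0}|\widehat D(\alpha)|$.

**Definition 1 (Active testing over a class).** *An active tester over a class $\mathcal{C}$ of distributions receives independent points $X_1,\dots,X_s$ from an unknown $D\in\mathcal{C}$. It requests the value of $f$ at no more than $q$ of them, possibly adaptively, and $q$ is its query complexity. It has error $\delta$ if, for every $D\in\mathcal{C}$, it accepts each linear function and rejects each $\varepsilon$-far function with probability at least $1-\delta$. The error is one-sided if linear functions are always accepted.*

**Definition 2 (Passive testing over a class).** *A passive tester is defined in the same way, except that it receives just $q$ points, all of them labelled.*

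Unless stated otherwise, the error is two-sided and equal to $1/3$. Running time is not restricted.

Conditioning on whether $X$ belongs to a nonempty set $E$ shows that every $D\in\mathcal{D}(\Delta)$ satisfies

$$n-\Delta\le 1+D(E)\log|E|+(1-D(E))\,n. \tag{2}$$

In particular,

$$D(E)\ge1-2/n\quad\Longrightarrow\quad |E|\ge2^{n-\Delta-3}. \tag{3}$$

## 3 Known Results

With unrestricted queries, linearity is testable with $O(1/\varepsilon)$ queries, by Blum, Luby, and Rubinfeld [7]. Halevy and Kushilevitz [12] used self-correction to extend this to arbitrary distributions. Their tester queries points outside the support, which an active tester cannot do.

For the uniform distribution and constant $\varepsilon$, the passive complexity is $\Theta(n)$, and the active complexity with a polynomial sample is $\Theta(n/\log n)$. These bounds appear in [17] and in Alon, Hod, and Weinstein [1]. Distribution-free passive testing of general classes is studied in [6].

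The restrictions of linear functions to the support of $D$ form a linear code, so our problem is related to local testability. Kaufman and Sudan [14] showed that sparse codes of small bias are locally testable. In our terms, this concerns bias $2^{-\Omega(n)}$ and free access to the support. Kopparty and Saraf [15] approached such results through linearity testing under non-uniform distributions.

In the other direction, codes without short parity checks are hard to test; see Ben-Sasson, Harsha, and Raskhodnikova [5]. Our active lower bounds rest on that principle, which by itself quickly gives a distribution requiring $\Omega(n)$ labels. Our contribution is the dependence on entropy, bias and error, and the proof that no other distribution is asymptotically harder.

Theorem 3 uses the following result from additive combinatorics.

**Theorem 4 (Balog–Szemerédi–Gowers; Sanders).** *Let $M\ge2$, and let $S$ be a nonempty subset of a finite vector space over $\mathbb{Z}_2$. If at least $|S|^2/M$ pairs $(x,y)\in S^2$ satisfy $x+y\in S$, then $S+S+S+S$ contains a subspace of dimension at least $\log|S|-O(\log^7M)$.*

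Indeed, the Balog–Szemerédi–Gowers theorem [20, Section 2.5] gives $S'\subseteq S$ with $|S'|\ge M^{-O(1)}|S|$ and $|S'+S'|\le M^{O(1)}|S'|$. Sanders's theorem [19, Theorem 1.1] then gives a subspace of $S'+S'+S'+S'$ of size at least $2^{-O(\log^7M)}|S'|$. See [16] for an exposition in characteristic two.

## 4 Passive Testing

We begin the proof of Theorem 1 with the upper bound, which is attained by Algorithm 1.

> **Algorithm 1.** Passive tester over $\mathcal{D}(\Delta)$
>
> 1. Draw $\lceil 6n+3(2\Delta+3)/\varepsilon\rceil$ labelled points.
> 2. Accept if some linear function agrees with all the labels, and reject otherwise.

Linear functions are always accepted. Let $f$ be $\varepsilon$-far, and expose random points one at a time. Suppose that the points seen so far span $V$ and that their labels agree with some $g\in\mathcal{L}_n$. With probability more than $\varepsilon$, the next point $X$ has $f(X)\ne g(X)$. Such a point either enlarges $V$ or leaves no consistent linear function.

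Moreover, (2) gives $D(V)\cdot\operatorname{codim}V\le\Delta+1$. So while $\operatorname{codim}V\ge2\Delta+2$, the next point enlarges $V$ with probability at least $1/2$. There are at most $2\Delta+3$ smaller values of the codimension. The expected number of points until an inconsistency appears is therefore at most $2n+(2\Delta+3)/\varepsilon$. Markov's inequality completes the proof of the upper bound.

The lower bound $\Omega(n)$ holds for the uniform distribution [1, 17]. To prove $\Omega(\Delta/\varepsilon)$, we put mass $O(\varepsilon)$ on the informative points, as in the learning lower bound of [11].

Let $d=\lfloor\Delta\rfloor$ and $p=4\varepsilon$. Write points as $(a,y)\in\mathbb{Z}_2^d\times\mathbb{Z}_2^{n-d}$, and call a point *informative* if $a\ne0$. Let $D$ output a uniform informative point with probability $p$, and a uniform non-informative point otherwise. Both sets have at least $2^{n-d}$ elements, so $D\in\mathcal{D}(\Delta)$ by concavity of entropy.

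We compare two random functions. The first is $f(a,y)=\langle\alpha,a\rangle$ for a uniform $\alpha$. The second has independent uniform values on the informative points and vanishes elsewhere. There are at least $2^{n-1}$ informative points. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the second function differs from every linear function on at least a third of them. It is then $\varepsilon$-far.

Suppose the tester has $q\le d/(60\varepsilon)$ points. If the $a$-parts of its informative points are linearly independent, then the labels have the same distribution under both functions. A nonempty sum of independent uniform nonzero vectors in $\mathbb{Z}_2^d$ vanishes with probability at most $1/(2^d-1)$. Hence linear independence fails with probability at most

$$\frac{(1+p)^q-1}{2^d-1}\le\frac{2^{d/10}-1}{2^d-1}\le\frac1{10},$$

where the last step is convexity of $x\mapsto2^{dx}$. The two acceptance probabilities thus differ by at most $1/10$, whereas a correct tester needs a difference of $1/3-o(1)$. This proves Theorem 1.

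## 5 Active Testing

We now prove Theorem 2, beginning with the hard distributions. Let $d=\lfloor\Delta\rfloor$. For a nonempty $A\subseteq\mathbb{Z}_2^d$, let $D_A$ be uniform on $A\times\mathbb{Z}_2^{n-d}$. Its entropy is at least $n-\Delta$, and its bias equals that of the uniform distribution on $A$.

For $\varphi:A\to\mathbb{Z}_2$, let $f_\varphi(a,y)=\varphi(a)$ on the support of $D_A$, and let $f_\varphi=0$ elsewhere. A linear function that depends on $y$ is at distance $1/2$ from $f_\varphi$. So $f_\varphi$ is $\varepsilon$-far whenever $\varphi$ differs from every member of $\mathcal{L}_d$ on more than $\varepsilon|A|$ points of $A$.

Given a tester run under $D_A$, let $P_{\rm yes}$ be its acceptance probability on $(a,y)\mapsto\langle\alpha,a\rangle$ for uniform $\alpha$. Let $P_{\rm no}$ be its acceptance probability on $f_\varphi$ for uniform $\varphi$.

**Lemma 1.** *Suppose that for each $t\le q$, every set of $t$ elements of $A$ has rank at least $t-r+1$. Then every active tester with $q$ queries, whatever its sample size, satisfies $P_{\rm no}\ge2^{1-r}P_{\rm yes}$.*

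*Proof.* Fix the sample and the coins. The tester becomes a decision tree that reads at most $q$ values of a function on $A$, and we may assume that it never reads a value twice. Consider a leaf at depth $t$. A uniform function reaches it with probability $2^{-t}$. A uniform linear function reaches it with probability at most $2^{-(t-r+1)}$. Sum over the accepting leaves, and average over the sample and the coins. □

We establish the three terms of the lower bound in turn. The first two are known and use the uniform distribution, which belongs to every class $\mathcal{D}(\Delta,\lambda)$.

*The term $1/\varepsilon$.* The indicator of a random set of $\lfloor\varepsilon2^n\rfloor+1\le2\varepsilon2^n$ points is $\varepsilon$-far. With $q$ queries it can be distinguished from the zero function with advantage at most $2\varepsilon q$. Hence $q\ge1/(6\varepsilon)$.

*The term $n/\log s$* (as in [1, 17]). If $q\le n/(2\log s)$, then every $q$ sample points are linearly independent, except with probability $s^q2^{-n}\le2^{-n/2}$. On such a sample, a uniform linear function and a uniform function reach each leaf of the tester with equal probability. A uniform function is $\varepsilon$-far with probability $1-o(1)$, so the tester fails.

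*The term $\Delta/\log(2/\lambda)$.* Let $\ell=\log(2/\lambda)\ge1$ and $x=d/(30\ell)$. We may assume $x\ge2$, since otherwise this term is $O(1)$. Choose $N=\lceil16d/\lambda^2\rceil$ independent uniform vectors in $\mathbb{Z}_2^d$. Their empirical distribution has bias above $\lambda$ with probability at most $2^{d+1}e^{-8d}$. Since $eN/x\le510e\ell/\lambda^2\le2^{12\ell}$, the probability that a nonempty collection of at most $x$ of them sums to zero is at most

$$(eN/x)^x\,2^{-d}\le2^{-3d/5}.$$

Fix an outcome in which neither event occurs. The vectors are then distinct and form a set $A$ with $D_A\in\mathcal{D}(\Delta,\lambda)$.

A uniform $\varphi$ is within $N/4$ disagreements of some member of $\mathcal{L}_d$ with probability at most $2^de^{-N/8}\le1/10$. A correct tester therefore has $P_{\rm no}\le1/3+1/10<P_{\rm yes}$. By Lemma 1 with $r=1$, it makes more than $x$ queries. This completes the lower bound.

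We turn to the upper bound. For $w\in\mathbb{Z}_2^s$, write $\sigma(w)=\sum_iw_iX_i$. Let $V$ be the span of the sample.

**Definition 3 (Cover).** *A set $T\subseteq\{1,\dots,s\}$ is a $K$-cover if for every $v\in V$ there is $R(v)\in\mathbb{Z}_2^s$ such that $\sigma(R(v))=v$ and $R(v)$ has at most $K$ ones outside $T$.*

Put $k=2\lceil4n/\log s\rceil$ and $s'=\lfloor s/2\rfloor$. Let $B$ be the set of sums of at most $k$ of the points $X_1,\dots,X_{s'}$, and let $P$ be the empirical distribution of the whole sample. All $o(1)$ terms below are uniform in $D$ and $f$.

**Lemma 2.** *For every distribution $D$, each of the following holds with probability $1-o(1)$.*

*(a) $D(B)\ge1-1/n$.*

*(b) $|\widehat P(\alpha)-\widehat D(\alpha)|\le s^{-1/4}$ for all $\alpha$.*

*(c) A given $\varepsilon$-far function differs from every linear function at no fewer than $\varepsilon s/2$ sample positions.*

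*Proof.* (a) Call an index $i$ *new* if $X_i$ is not a sum of at most $k$ earlier points. Let $h=k/2$. Distinct $h$-sets of new indices have distinct sums, since otherwise the largest index in their symmetric difference would not be new. So the number $N$ of new indices satisfies $\binom Nh\le2^n$, and hence $N\le h2^{n/h}\le ns^{1/4}$.

The probability that $i$ is new is nonincreasing in $i$, and for $i=s'+1$ it equals $\mathbf{E}[1-D(B)]$. Therefore $\mathbf{E}[1-D(B)]\le ns^{1/4}/s'\le3/n^2$, and Markov's inequality applies.

(b) By Hoeffding's inequality, the failure probability is at most $2^{n+1}e^{-\sqrt s/2}$.

(c) By Chernoff's inequality, the failure probability is at most $2^ne^{-\varepsilon s/8}\le(2/e)^n$. □

**Lemma 3.** *If $D\in\mathcal{D}(\Delta,\lambda)$, then with probability $1-o(1)$ the sample has a $K$-cover $T$ with*

$$|T|+K=O\left(\frac{\Delta}{\log(2/\lambda)}+\frac n{\log s}+1\right).$$

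We first show how a cover yields a tester. Fix the sample, a $K$-cover $T$, and representations $R(v)$. Let $m=\lceil4/\varepsilon\rceil$. Choose $u\in V$, indices $i_1,\dots,i_m\in\{1,\dots,s\}$, and bits $b_1,\dots,b_m$, all uniformly and independently. With $e_i$ denoting the unit vectors of $\mathbb{Z}_2^s$, set

$$y=\sum_{j=1}^mb_je_{i_j},\qquad w=y+R(u)+R(u+\sigma(y)).$$

We call $w$ a *random check*. It has at most $2K+m$ ones outside $T$. A label vector $z\in\mathbb{Z}_2^s$ *passes* $w$ if $\langle z,w\rangle=0$. Since $\sigma(w)=0$, the labels of a linear function always pass.

The next lemma adapts the Fourier analysis of linearity testing from [4].

**Lemma 4.** *If $z$ differs from the label vector of every linear function in at least $\varepsilon s/4$ positions, then $z$ passes a random check with probability at most $2^{-1/2}$.*

*Proof.* Define $F(v)=(-1)^{\langle z,R(v)\rangle}$ on $V$. Expand $F=\sum_g\widehat F(g)(-1)^g$, where $g$ ranges over the linear functions on $V$. Let $p_g\ge\varepsilon/4$ be the fraction of positions with $z_i\ne g(X_i)$. We have $\mathbf{E}_uF(u)F(u+v)=\sum_g\widehat F(g)^2(-1)^{g(v)}$. Hence

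$$\mathbf{E}(-1)^{\langle z,w\rangle}=\sum_g\widehat F(g)^2\,\mathbf{E}_y(-1)^{\langle z,y\rangle+g(\sigma(y))}=\sum_g\widehat F(g)^2(1-p_g)^m\le e^{-1},$$

by Parseval's identity. The passing probability is at most $(1+e^{-1})/2<2^{-1/2}$. □

> **Algorithm 2.** Active tester over $\mathcal{D}(\Delta,\lambda)$
>
> 1. Search the unlabelled sample for a cover meeting the bound of Lemma 3. If there is none, accept.
> 2. Draw four independent random checks, and query all positions in their supports.
> 3. Accept if all four checks pass, and reject otherwise.

Algorithm 2 makes at most $|T|+4(2K+m)$ queries and accepts every linear function. By Lemmas 2(c), 3 and 4, it accepts an $\varepsilon$-far function with probability at most $1/4+o(1)$.

To finish Theorem 2, it remains to prove Lemma 3. The proof combines Bogolyubov's Fourier argument with the entropic proof [13] of Chang's lemma [9].

*Proof (of Lemma 3).* Assume parts (a) and (b) of Lemma 2. By (3), $|B|\ge2^{n-\Delta-3}$. For a parameter $0<\rho\le1/2$, let

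$$\Gamma=\{\alpha:|\widehat P(\alpha)|>\rho\},\qquad W=\Gamma^\perp,$$

and let $j$ be the least even integer exceeding $(\Delta+3)/\log(1/\rho)$. Let $\mu$ be uniform on $B$. Let $Y$ be the sum of two points from $\mu$ and $j$ points from $P$, all independent. For $v\in W$,

$$2^n\,\mathbb{P}[Y=v]=\sum_\alpha\widehat\mu(\alpha)^2\widehat P(\alpha)^j(-1)^{\langle\alpha,v\rangle}\ge1-\rho^j\frac{2^n}{|B|}>0.$$

Here the term $\alpha=0$ equals 1, the other terms with $\alpha\in\Gamma$ are nonnegative, and $\sum_\alpha\widehat\mu(\alpha)^2=2^n/|B|$.

Thus every element of $W$ is a sum of at most $2k+j$ sample points. In particular $W\subseteq V$. Sample points whose images form a basis of $V/W$ give a $(2k+j)$-cover of size at most $\operatorname{rank}\Gamma$.

If $\lambda\le1/4$, take $\rho=\lambda+s^{-1/4}$. Then $\Gamma=\{0\}$. Also $\rho\le\max\{\lambda^{1/2},s^{-1/8}\}$, so $j=O(\Delta/\log(2/\lambda)+n/\log s+1)$, as required.

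If $\lambda>1/4$, take $\rho=1/2$, so that $j=O(\Delta)$. Every $\alpha\in\Gamma$ has $|\widehat D(\alpha)|>1/4$, so for $X\sim D$ the bit $\langle\alpha,X\rangle$ has entropy at most $H_2(3/8)<1$. Extend a maximal independent subset of $\Gamma$ to a basis. Subadditivity of entropy in this basis gives

$$n-\Delta\le n-(1-H_2(3/8))\operatorname{rank}\Gamma.$$

Hence $\operatorname{rank}\Gamma=O(\Delta)$. This suffices, as $\log(2/\lambda)<3$. □

*Remark 1.* The assumption on $D$ is used only to guarantee that step 1 finds a cover. If the algorithm abstains when it finds none, then under *every* distribution it gives a wrong answer with probability at most $1/4+o(1)$. This is an active counterpart of the distribution-robust guarantee of Chen, Ferreira Pinto, Harms, and Servedio [10].

## 6 The Leading Constant

We now prove Theorem 3, under its assumptions. Fix $0<\gamma<1/4$. We prove both bounds up to an additive $O(\gamma\Delta)+o(\Delta)$, which suffices because $\gamma$ is arbitrary.

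For the lower bound, let $d=\lfloor\Delta\rfloor$ and $N=\lceil(1+\gamma^2)d\rceil\le2d$. Among $N$ independent uniform vectors in $\mathbb{Z}_2^d$, the expected number of nonempty zero-sum collections of size at most $(1/2-\gamma)N$ is at most

$$2^{N-d}e^{-2\gamma^2N}=o(1).$$

So there is a set $A$ of $N$ distinct vectors with no such collection.

Suppose $t$ elements of $A$ have rank at most $t-r$. They support an $r$-dimensional space of linear dependencies, and each element occurs in at most $2^{r-1}$ members of this space. Counting occurrences, as in Plotkin's bound, gives

$$t\,2^{r-1}>(2^r-1)(1/2-\gamma)N.$$

Therefore the hypothesis of Lemma 1 holds for every $q\le(1-2^{-r})(1-2\gamma)d$.

Since $\varepsilon=o(1)$, eventually $H_2(\varepsilon)\le\gamma^2/4$. For uniform $\varphi$, the function $f_\varphi$ then fails to be $\varepsilon$-far with probability at most

$$2^{d-N+H_2(\varepsilon)N}\le2^{-\gamma^2d/2}=o(1).$$

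A tester with one-sided error $\delta$, or with two-sided error $\delta/(1+\delta)$, consequently has $P_{\rm no}/P_{\rm yes}\le\delta+o(1)<2^{1-r}$. By Lemma 1, it makes more than $(1-2^{-r})(1-2\gamma)d$ queries.

The upper bound needs two improvements to Algorithm 2. The first is a cover of almost exactly $\Delta$ points.

**Lemma 5.** *There is an absolute constant $C$ such that, for every $D\in\mathcal{D}(\Delta)$, with probability $1-o(1)$ the sample has a $4k$-cover of size at most $\Delta+C\log^7n$.*

The second is to query only part of the cover. If we use $r$ random linear combinations of checks, then each position is queried with probability at most $1-2^{-r}$. To make the number of queries concentrate, we force the combinations to vanish at a few random positions. This is the *pinning* method of Montanari [18], which was applied to linear systems in [2].

Fix an integer $J$ with $2^{-r}+2^{-J}+1/(\gamma^2J)<\delta$. Let $t=\lceil\Delta+C\log^7n\rceil$. A superset of a $4k$-cover is again a $4k$-cover, so we may ask for one of size exactly $t$.

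> **Algorithm 3.** Active tester over $\mathcal{D}(\Delta)$ with one-sided error $\delta$
>
> 1. Find a $4k$-cover $T$ of size $t$. If there is none, accept.
> 2. Draw $4J$ independent random checks. Let $G$ be the $4J\times s$ matrix with these rows, and let $G_i$ be its $i$th column.
> 3. Choose $\ell$ uniformly from $\{0,\dots,J-1\}$, and choose $\ell$ independent uniform elements of $T$, called *pins*. Let $Z$ be the span of their columns.
> 4. Choose $c_1,\dots,c_r$ independently and uniformly from $Z^\perp\subseteq\mathbb{Z}_2^{4J}$. Let $Q$ be the union of the supports of $c_1^{\mathsf T}G,\dots,c_r^{\mathsf T}G$.
> 5. If $|Q\cap T|>(1-2^{-r}+\gamma)t$, accept without querying.
> 6. Query $Q$. Accept if the labels pass every $c_j^{\mathsf T}G$, and reject otherwise.

Linear functions are always accepted. The number of queries is at most

$$(1-2^{-r}+\gamma)t+4J(8k+m)=(1-2^{-r}+\gamma+o(1))\Delta.$$

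Let $f$ be $\varepsilon$-far, and fix a sample satisfying Lemmas 2(c) and 5. We claim the following.

(a) The condition in step 5 holds with probability at most $1/(\gamma^2J)$.

(b) The labels of $f$ pass all $r$ combinations with probability at most $2^{-r}+2^{-J}$.

To prove (a), fix $G$. Call $(i,i')\in T^2$ *bad* if $G_i\notin Z$ and $G_i+G_{i'}\in Z$. Let $\pi_\ell$ be the probability that a uniform column indexed by $T$ lies outside the span of $\ell$ further independent such columns. For a bad pair, $G_i$ is outside $Z$ but inside $Z+\langle G_{i'}\rangle$. So the expected fraction of bad pairs is at most

$$\frac1J\sum_{\ell=0}^{J-1}(\pi_\ell-\pi_{\ell+1})\le\frac1J .$$

Now condition on the pins as well. For $i\in T$, let $\xi_i$ indicate that $i\in Q$, that is, that $\langle c_j,G_i\rangle=1$ for some $j$. Its mean is $0$ or $1-2^{-r}$. If $(i,i')$ is not bad, then either one of the two columns lies in $Z$, or they define linearly independent functionals on $Z^\perp$. In both cases $\xi_i$ and $\xi_{i'}$ are independent. The conditional variance of $|Q\cap T|=\sum_i\xi_i$ is thus at most the number of bad pairs. Chebyshev's inequality, averaged over the pins, proves (a).

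To prove (b), let $z$ be the label vector of $f$. If $Gz\notin Z$, then the $r$ bits $c_j^{\mathsf T}Gz$ are independent and uniform, and they all vanish with probability $2^{-r}$.

If $Gz\in Z$, then flipping $z$ on some subset of the pins gives a vector $z'$ with $Gz'=0$. Fix the pins, which are independent of $G$. There are at most $2^J$ candidates $z'$, and each differs from the labels of every linear function in at least $\varepsilon s/2-J\ge\varepsilon s/4$ positions. By Lemma 4, each satisfies $Gz'=0$ with probability at most $2^{-2J}$. Hence $\mathbb{P}[Gz\in Z]\le2^{-J}$, which proves (b).

By the choice of $J$, Algorithm 3 has one-sided error at most $\delta$ for large $n$. Changing an acceptance into a rejection with probability $\delta/(1+\delta)$ gives two-sided error $\delta/(1+\delta)$. Theorem 3 therefore follows from Lemma 5.

The idea behind Lemma 5 is to quotient out sample points one at a time, while keeping the collision probability almost unchanged. When this is no longer possible, the image of the distribution has many additive triples, and Theorem 4 applies.

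*Proof (of Lemma 5).* Fix the first half of the sample so that $D(B)\ge1-1/n$, as in Lemma 2(a). The set $E=\{x:D(x)>2^{\Delta+3-n}\}$ has fewer than $2^{n-\Delta-3}$ elements. By (3), $D(E)<1-2/n$, and so $D(B\setminus E)\ge1/n$. Let $\nu$ be $D$ conditioned on $B\setminus E$. For all $x$,

$$\nu(x)\le nD(x)\qquad\text{and}\qquad\nu(x)\le n2^{\Delta+3-n}. \tag{4}$$

For a subspace $U$, let $\nu_U$ be the image of $\nu$ in $\mathbb{Z}_2^n/U$, and define

$$\kappa_U(x)=\sum_{v\in\mathbb{Z}_2^n/U}\nu_U(v)\,\nu_U(v+x),\qquad\kappa_U=\kappa_U(0).$$

For $x\notin U$, merging the cosets in pairs gives

$$\kappa_{U+\langle x\rangle}=\kappa_U+\kappa_U(x). \tag{5}$$

Call $U$ *saturated* if $\mathbf{E}_{x\sim\nu}\,\kappa_U(x)\ge\kappa_U/n$. The whole space is saturated. If $U$ is not saturated, then by Markov's inequality the points with $\kappa_U(x)\le2\kappa_U/n$ have $\nu$-measure at least $1/2$. By (4) they have $D$-measure at least $1/(2n)$. None of them lies in $U$, because $\kappa_U(x)=\kappa_U$ for $x\in U$.

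Split the second half of the sample into $n$ blocks of at least $n^2$ points each. Start from $U=\{0\}$. While $U$ is not saturated, look for such a point in the next unused block and adjoin it to $U$. There are at most $n$ steps, and each fails with conditional probability at most $e^{-n/2}$. So with probability $1-o(1)$ we reach a saturated $U$ that is spanned by $\dim U$ sample points. By (4) and (5),

$$\kappa:=\kappa_U\le(1+2/n)^n\,\kappa_{\{0\}}\le e^2n\,2^{\Delta+3-n}. \tag{6}$$

Next we pass from $p:=\nu_U$ to a set, by the truncation familiar from $\ell^2$-flattening arguments [8]. On the quotient, the trilinear form

$$\Lambda(p_1,p_2,p_3)=\sum_{x,y}p_1(x)\,p_2(y)\,p_3(x+y)$$

is symmetric, and saturation says that $\Lambda(p,p,p)\ge\kappa/n$. Put $\theta=1/(12n)$ and

$$S=\{v:\theta\kappa\le p(v)\le\kappa/\theta\}.$$

Write $p=p_-+p_S+p_+$, according as the value is below, inside or above this range.

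Since $p_-\le\theta\kappa$ pointwise, $\Lambda(p,p,p_-)\le\theta\kappa$. Since $\sum_vp(v)^2=\kappa$, the total mass of $p_+$ is at most $\theta$, and Cauchy–Schwarz gives $\Lambda(p_+,p,p)\le\theta\kappa$. By symmetry and nonnegativity,

$$\Lambda(p_S,p_S,p_S)\ge\kappa/n-6\theta\kappa=6\theta\kappa.$$

Each term of this sum is at most $(\kappa/\theta)^3$. Hence at least $\theta^4/\kappa^2$ pairs in $S^2$ have their sum in $S$. In particular $|S|\ge\theta^2/\kappa$. Also $|S|\le1/(\theta\kappa)$, so the number of these pairs is at least $\theta^6|S|^2$.

By Theorem 4 with $M=\theta^{-6}$, and by (6), the set $S+S+S+S$ contains a subspace $W/U$ with

$$\dim W-\dim U\ge\log|S|-O(\log^7n)\ge n-\Delta-O(\log^7n).$$

Every element of $S$ is the image of an element of $B$. So every element of $W$ is the sum of an element of $U$ and at most $4k$ sample points. In particular $W\subseteq V$.

Let $T$ index the sample points spanning $U$, together with sample points whose images form a basis of $V/W$. Then $T$ is a $4k$-cover, and

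$$|T|\le\dim U+n-\dim W\le\Delta+O(\log^7n).$$

This proves the lemma. □

## 7 Future Work

Theorem 3 leaves the leading constant open at the jumps $\delta=2^{-r}$, which include two-sided error exactly $1/3$. It is also open for fixed $\varepsilon$, and when $\Delta$ and $n/\log s$ have the same order.

Entropy and bias determine the worst case over a class, but not the complexity of each member. For example, a point mass has no entropy and is trivial to test. A characterization for individual distributions would have to account for local testability of arbitrary linear codes.

Finally, we find covers by exhaustive search. Over the class of all distributions this is unnecessary: a basis of the sample is a $0$-cover, so under the assumptions of Theorem 3 the bound $(3/4+o(1))n$ is attained in time polynomial in $s$. We do not know whether a polynomial-time tester can use $o(n)$ labels, even under the uniform distribution.
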